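\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}

\begin{document}

\begin{center}
\begin{Large}Every algebraic manifold has a retraction given by one symmetric eigenvalue problem\end{Large}\\[2mm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
On the standard matrix manifolds of Riemannian optimization, a retraction is a finite formula made of arithmetic and symmetric eigenvalue problems. On a manifold known only through its equations, one solves a nonlinear system at each step instead. We prove that a formula of the first kind always exists when the equations are polynomial. For every real algebraic manifold there is a symmetric polynomial matrix $A(p,v)$ whose largest eigenvalue is simple on the whole tangent bundle, and whose leading eigenvector lists the coordinates of a retraction $R_p(v)$. The retraction satisfies the constraints exactly and follows geodesics to any prescribed order.

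The size of the matrix does not depend on that order. For manifolds of fixed dimension it is polynomial in the degree and the number of variables, and in general it must be at least linear in the degree. We also show that these formulas approximate every smooth retraction on compact sets, and we obtain retractions of all orders for the Fisher metric on algebraic statistical models.
\end{abstract}

\section{Introduction}\label{section:introduction}

A local method for minimizing a function on a manifold $\M\subset\R^n$ chooses a tangent vector $v$ at the current point $p$, and then uses a \textit{retraction} to produce the next point $R_p(v)\in\M$ \cite{AMS,Boumal}. On spheres, Stiefel manifolds, Grassmannians and manifolds of fixed rank matrices, this step is a formula. One normalizes a vector, or takes a QR, polar or singular value decomposition. Each of these is a finite chain of arithmetic operations and symmetric eigenvalue problems. Such formulas have been found one family of manifolds at a time; see \cite{GawlikLeok} for retractions of high order, \cite{GutmanLobo} for their use in higher-order methods, and \cite{PengGao} for the manifolds $X^TQX=P$.

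Heaton and Himmelmann \cite{HH} start from the lack of such formulas for a manifold given only by equations. They compute the Euclidean distance retraction of \cite{AbsilMalick} by homotopy continuation, and they introduce a second-order maximum likelihood retraction for statistical models. Later general methods are also iterative, and use continuation \cite{Adrian} or alternating projections \cite{ChenHeHuang}. This leaves a basic question. Do the formulas exist only on special manifolds?

There are good reasons to think so. A retraction that uses arithmetic alone draws a rational curve through every point of $\M$, and many varieties contain no rational curves. Symmetric eigenvalue problems allow algebraic functions, but only those whose conjugates are all real, for every value of the input. The systems solved by the general methods usually have nonreal solutions, and already on the parabola this rules out a formula for the closest point (Example \ref{example:failure}).

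We prove that there is nevertheless no obstruction. On every real algebraic manifold, compact or not, there are a retraction $R$ and a symmetric matrix $A$ of polynomials such that
\begin{equation*}
A(p,v)\begin{bmatrix}1\\ R_p(v)\\ *\end{bmatrix}=\lambda_{\max}\big(A(p,v)\big)\begin{bmatrix}1\\ R_p(v)\\ *\end{bmatrix}
\qquad\text{for all }p\in\M,\ v\in T_p\M,
\end{equation*}
and the largest eigenvalue is always simple. The idea is to use a different homotopy. We cannot prevent a polynomial system through $p$ from having nonreal solutions, but we can prevent them from moving. We construct a system in which every solution that moves with $v$ is real. The stationary solutions split off algebraically, and the moving ones become the eigenvectors of $A$.

Several ingredients have precedents. The relation between symmetric matrices and algebraic elements with real conjugates goes back to Hermite's quadratic form and to Krakowski \cite{Krakowski}; see also \cite{Hanselka} and the real fibered morphisms of \cite{KummerShamovich}. Scheiderer \cite{Scheiderer} produced divisors with only real points on a single real curve by means of its Jacobian. We need families of such configurations through every point of a variety of any dimension, with a bound on their size. For the first configuration we use a general position argument in the spirit of Harris \cite{Harris}. The composition of sprays and its use for approximation are due to Gromov \cite{Gromov}, and were brought to real algebraic geometry by Bochnak and Kucharz \cite{BK}. Algebraic sprays exist on large classes of varieties \cite{BK,Banecki}, but only on unirational ones. The sprays constructed here exist without any such hypothesis.

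In Section \ref{section:main} we prove Theorem \ref{thm:main}, which gives the formula, to any order and with a bound on its size, and Theorem \ref{thm:approximation}, which shows that such formulas are dense among all retractions. Section \ref{section:statistics} applies both to statistical models with the Fisher metric. In Section \ref{section:size} we deduce from a theorem of Lazarsfeld that the matrix must sometimes be exponentially large in $n$. Thus the obstacle to a formula of this kind on an implicit manifold is its size, and our results do not replace the numerical method of \cite{HH}.

\section{Retraction by a Symmetric Eigenvalue Problem}\label{section:main}

Let $X\subset\C^n$ be a variety defined over $\R$, of pure dimension $d\ge1$ and degree $D$. Let $X'\subset X$ be a subvariety defined over $\R$ which contains the singular locus. We call $\M=X(\R)\setminus X'$ an \textit{algebraic manifold}, and we assume that it is nonempty. For example, let $g:\R^n\to\R^{n-d}$ be a polynomial map of degree at most $e$ whose Jacobian has full rank on $g^{-1}(0)$. Then $g^{-1}(0)$ is an algebraic manifold, with $D\le e^{n-d}$ by B\'ezout's theorem.

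The letters $Y$ and $Z$ will denote differences of two real algebraic sets, such as $\M$ or its tangent bundle $T\M\subset\R^{2n}$. A function on $Z$ is \textit{regular} if it is a quotient of real polynomials whose denominator has no zero on $Z$. This property is local in the Zariski topology \cite[Prop. 3.2.3]{BCR}.

\begin{definition}\label{def:retraction}
Let $\mathcal U\subset T\M$ be an open set which contains the zero section and has star-shaped fibers. A \emph{local retraction} is a smooth map $E:\mathcal U\to\M$ with $E_p(v)=p+v+O(|v|^2)$ for every $p$. It is a \emph{retraction} if $\mathcal U=T\M$. It is \emph{regular to order $r$} if its homogeneous Taylor terms in $v$ of degree at most $r$ are regular maps on $T\M$.
\end{definition}

Every local retraction is regular to order one. The exponential map of a metric with regular coefficients is regular to every order, because its Taylor terms are iterated derivatives of the coordinates along the geodesic vector field, which is regular. This applies to the Euclidean metric, and also to indefinite metrics. The Euclidean distance retraction is regular to every order as well, by implicit differentiation of its critical equations.

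\begin{definition}\label{def:formula}
An \emph{eigenvector formula of size $N$} for a map $f:Z\to\R^n$ is a symmetric $N\times N$ matrix $A$ of real polynomials such that, for every $t\in Z$, the largest eigenvalue of $A(t)$ is simple and has an eigenvector whose first $n+1$ coordinates are $(1,f(t))$.
\end{definition}

A map with an eigenvector formula is real analytic and semialgebraic. Hence only locally semialgebraic manifolds can have a retraction of this kind.

\begin{theorem}\label{thm:main}
Let $\M\subset\R^n$ be an algebraic manifold of dimension $d$ and degree $D$, and let $E$ be a local retraction which is regular to order $r\ge1$, for instance the exponential map. Then there is a retraction $R:T\M\to\M$ with $R_p(v)=E_p(v)+O(|v|^{r+1})$ which has an eigenvector formula of size
\begin{equation}\label{eqn:size}
N\le\big(2^d\,d!\,nD\big)^{Cd^2},
\end{equation}
where $C$ is an absolute constant.
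\end{theorem}

\begin{example}\label{example:sphere}
On the unit sphere one can take
\begin{equation*}
A(p,v)=\begin{bmatrix}0&(p+v)^T\\ p+v&0\end{bmatrix}.
\end{equation*}
The largest eigenvalue is $|p+v|$, and the formula returns $(p+v)/|p+v|$.
\end{example}

\begin{example}\label{example:failure}
Suppose that $R$ has an eigenvector formula near $v=0$. Fix $p$ and $v$, and let $\lambda(t)$ be the largest eigenvalue of $A(p,tv)$. Since it is simple, the coordinates of $R_p(tv)$ lie in the field $\R(t,\lambda)$. The conjugates of $\lambda$ over $\R(t)$ are eigenvalues of the same symmetric matrix. Therefore the minimal polynomial of each coordinate has only real roots, for all but finitely many real $t$.

The usual general constructions fail this test. The closest point to $(t,0)$ on the parabola $y=x^2$ satisfies $2x^3+x=t$. On the curve $x^4+y^4=1$, returning from $(t,1)$ along the normal direction at $(0,1)$ gives $y^4=1-t^4$. Both equations are irreducible over $\R(t)$ and have nonreal roots.
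\end{example}

\subsection{Totally real maps}\label{section:totally-real}

We will use three facts from real algebraic geometry. A \textit{Nash} map is one that is real analytic and semialgebraic.

\begin{enumerate}
\item[(F1)] Let $\tau$ be real analytic on an open set $U$ of smooth real points of an irreducible variety. Suppose that $\tau_2\tau=\tau_1$ for real polynomials $\tau_1,\tau_2$, where $\tau_2$ is not identically zero on the variety. Then $\tau$ is a quotient of polynomials whose denominator has no zero on $U$. Indeed, $\tau_2$ divides $\tau_1$ in the completed local ring at each point of $U$, and hence in the local ring by faithful flatness. So the ideal of denominators of $\tau_1/\tau_2$ has no zero on $U$, and we take the sum of the squares of its generators.

\item[(F2)] A positive semialgebraic function on $Z$ which is locally bounded away from zero is bounded below by a positive regular function. To see this, make $Z$ closed by adjoining a coordinate of the form $1/h$, and use the polynomial growth of semialgebraic functions \cite[Sec. 2.6]{BCR}. We apply this to the radius in the implicit function theorem. If a square Nash system with parameters $(p,w)\in\M\times\R^d$ has a Nash solution with invertible Jacobian along $w=0$, then the solution extends to a tube $|w|<\delta(p)$, with $\delta$ positive and regular. By shrinking $\delta$ we can preserve any open semialgebraic condition which holds at $w=0$.

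\item[(F3)] In a finitely generated $\R$-algebra of dimension $k$ without real points, $-1$ is a sum of at most $2^{k+2}$ squares. That it is a sum of squares is the real Nullstellensatz. The bound follows from Mah\'e's bound $k-1+2^{k+1}$ \cite{Mahe}, and is needed only to control sizes.
\end{enumerate}

\begin{definition}\label{def:totally-real}
A map $f:Z\to Y$ is \emph{totally real with $\nu$ sheets} if there are maps $f_1=f,f_2,\dots,f_\nu:Z\to Y$ and functions $\theta_1>\theta_2>\dots>\theta_\nu$ on $Z$ such that
\begin{equation*}
\sum_{i=1}^\nu \Pi(f_i,\theta_i)
\end{equation*}
is regular on $Z$ for every real polynomial $\Pi$. We call the $f_i$ \emph{sheets} and the $\theta_i$ \emph{labels}.
\end{definition}

The same sums are then regular when the coefficients of $\Pi$ are regular functions on $Z$. By Newton's identities, the labels are the simple roots of a monic polynomial with regular coefficients. The sheets are determined by the sums $\sum_i\theta_i^jf_i$ through a Vandermonde system. So sheets and labels are continuous and semialgebraic, and they are Nash when $Z$ is smooth.

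\begin{lemma}\label{lemma:composition}
A regular map is totally real with one sheet. If $f:Z\to Y$ is totally real with $\nu$ sheets, then so is $(\mathrm{id},f):Z\to Z\times Y$. If moreover $f':Y\to Y'$ is totally real with $\nu'$ sheets, then $f'\circ f$ is totally real with $\nu\nu'$ sheets.
\end{lemma}

\begin{proof}
Only the last claim needs an argument. Take the sheets $f'_j\circ f_i$ and the labels $\theta_i+\delta\cdot(\theta'_j\circ f_i)$. By (F2) we can choose a positive regular $\delta$ so small that these labels are ordered lexicographically. Summing over $j$ first, we see that it suffices to prove that $\sum_ih(f_i)\theta_i^l$ is regular, for every $l$ and every regular function $h=h_1/h_2$ on $Y$. The polynomial $\prod_i(y-h_2(f_i))$ in $y$ has regular coefficients, and its constant term has no zero on $Z$. Hence $1/h_2(f_i)$ is a polynomial in $h_2(f_i)$ with regular coefficients independent of $i$, which proves the claim.
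\end{proof}

\begin{lemma}\label{lemma:symmetric}
A totally real map $f:Z\to Y\subset\R^n$ with $\nu$ sheets has an eigenvector formula of size $n+1+2^{2\dim Z+5}\,\nu$.
\end{lemma}

\begin{proof}
Put $q=2^{2\dim Z+5}$. We first check that a positive regular function $h$ on $Z$ is a sum of $q$ squares of regular functions. We may assume that $Z$ is a real algebraic set and, after multiplying by a square, that $h$ is a polynomial. The algebra $\R[Z][y]/(y^2+h)$ has no real points. By (F3) we can write $-1=\sum(\alpha_i+\beta_iy)^2$ with at most $2^{\dim Z+2}$ terms. Then $h\sum\beta_i^2=1+\sum\alpha_i^2$, so $\sum\beta_i^2$ has no zero, and
\begin{equation*}
h=\Big(1+\sum\alpha_i^2\Big)\Big(\sum\beta_i^2\Big)\Big/\Big(\sum\beta_i^2\Big)^2
\end{equation*}
has the required form.

Let $U$ be the matrix with columns $(1,f_i)$, and let $V$ be the invertible matrix with columns $(1,\theta_i,\dots,\theta_i^{\nu-1})$. The matrices $H=VV^T$ and $UV^T$ and the function $c=1+\operatorname{tr}(U^TU)$ are regular. Therefore
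\begin{equation*}
\Omega=cH^{-1}-H^{-1}(VU^T)(UV^T)H^{-1}
\end{equation*}
is regular. It is positive definite, because $V^T\Omega V=cI-U^TU$. Its $LDL^T$ factorization has regular entries and positive pivots. Writing each pivot as a sum of $q$ squares, we get $\Omega=\Lambda^T\Lambda$ for a regular $q\nu\times\nu$ matrix $\Lambda$. Then
\begin{equation*}
\Psi=\begin{bmatrix}U\\ \Lambda V\end{bmatrix}\qquad\text{satisfies}\qquad\Psi^T\Psi=cI.
\end{equation*}
Let $\rho=1+\sum\theta_i^2$ and $A=\Psi\operatorname{diag}(\theta_i+\rho)\Psi^T$. The entries of $A$ are sums over the sheets as in Definition \ref{def:totally-real}, so they are regular. The eigenvalues of $A$ are $0$ and the distinct positive numbers $c(\theta_i+\rho)$. The largest one belongs to the first column of $\Psi$, which begins with $(1,f)$. Finally, multiply $A$ by the square of a common denominator.
\end{proof}

\subsection{A homotopy in which only real solutions move}\label{section:homotopy}

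By a \textit{spray} we mean a totally real map $s:\M\times\R^a\to\M$ with $s(p,0)=p$, whose Taylor coefficients in the second variable $w$ at $w=0$ are regular functions of $p$. It \textit{dominates at $p$} if $\partial_ws(p,0)$ maps $\R^a$ onto $T_p\M$. Our goal is a spray which dominates everywhere. The mechanism can be seen on an elliptic curve.

\begin{example}\label{example:elliptic}
Let $p=(x_0,y_0)$ be a real point of $y^2=x^3+1$ with $x_0\notin\{-1,0,1\}$. Intersect the curve with
\begin{equation*}
(x-x_0)\,x\,(x-1)=w\,(y+y_0).
\end{equation*}
There are six solutions. At $w=0$ they are $(x_0,\pm y_0)$, $(0,\pm1)$ and $(1,\pm\sqrt2)$. The right side vanishes at $(x_0,-y_0)$, so this solution does not move, and symmetric functions of the other five are rational in $(p,w)$. The factor $x(x-1)$ raises the degree of the left side so that no solution comes in from infinity, and it adds only real solutions. On a general variety, the role of $(x_0,-y_0)$ is played by many points, which need not be real.
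\end{example}

For the next two lemmas we assume that $X$ is irreducible. A proper subvariety of $X$ then meets $\M$ in a nowhere dense set. A solution of a square system on a variety is \textit{nondegenerate} if it is a smooth point and the Jacobian is invertible on the tangent space. Let $\kappa$ be the least odd integer with
\begin{equation*}
\kappa\ge3^d\,d!\,D^2 .
\end{equation*}

\textbf{A supply of real solutions.} In Example \ref{example:elliptic}, the function $x$ had some fibers consisting of real points. We first find a map with this property on $X$.

\begin{lemma}\label{lemma:fiber}
Let $P\subset\M$ be finite. There are real polynomials $F=(F_1,\dots,F_d)$ of degree at most $\kappa$, and $G$ of degree less than $\kappa$ with $G>0$ on $\R^n$, such that the system
\begin{equation}\label{eqn:fiber}
F(x)=z\,G(x),\qquad x\in X,
\end{equation}
with parameter $z\in\C^d$, has the following properties.
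\begin{enumerate}
\item There is a constant $c$ such that all solutions satisfy $|x|\le c(1+|z|)$.
\item For $z$ in a ball $O\subset\C^d$ about the origin, all solutions are nondegenerate. They are the points of the finite set $S=X\cap\{F=0,\,G=0\}$, together with $k\le D\kappa^d$ further points $\varphi_1(z),\dots,\varphi_k(z)$. On $O\cap\R^d$ the $\varphi_j$ are Nash maps into $\M$, and $\eta(\varphi_1)>\dots>\eta(\varphi_k)$ for a real linear form $\eta$.
\item The map $F/G:\M\to\R^d$ has invertible differential at every point of $P$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\kappa=2m+3$, and let $\mathcal F$ be the space of $d$-tuples of polynomials of degree at most $\kappa$. For generic $F\in\mathcal F$, the terms of degree $\kappa$ have no common zero at infinity on the projective closure of $X$, and $F$ has exactly $D\kappa^d$ zeros on $X$, all nondegenerate and outside $X'$. Also, $dF$ is invertible on $T_p\M$ for each $p\in P$.

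\emph{Step 1. On a nonempty open set of real tuples $F$, at least $D\kappa^d-D^2\kappa^{d-1}$ zeros on $X$ are real and nondegenerate.} By Bertini's theorem, generic affine functions $\ell_1,\dots,\ell_{d-1}$ cut $X$ in an irreducible curve of degree $D$. We choose them real and such that their common zero set meets $\M$ transversally along some arc $\gamma$, which is a nonempty open condition. The curve projects birationally onto a plane curve of degree $D$. Hence the polynomials of degree at most $\kappa$ restrict on $\gamma$ to a space of analytic functions of dimension
\begin{equation*}
h\ \ge\ \binom{\kappa+2}{2}-\binom{\kappa-D+2}{2}\ \ge\ D\kappa-D^2+1 .
\end{equation*}
The Wronskian of this space is nonzero at some point. On a short subarc about that point, no nonzero element has more than $h-1$ zeros, counted with multiplicity. So by prescribing $h-1$ distinct zeros there, we obtain a real polynomial $F_d$ with $h-1$ simple zeros on $\gamma$. For $i<d$ put $F_i=\prod_{j=1}^\kappa(\ell_i-j\epsilon)$. If $\epsilon>0$ is small, these simple zeros persist on each of the $\kappa^{d-1}$ curves $\{\ell_i=j_i\epsilon\text{ for all }i<d\}$. This gives $(h-1)\kappa^{d-1}$ real nondegenerate zeros of $F$, and they survive small real perturbations of $F$.

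\emph{Step 2. For generic $F$, any set of at most $\binom{m+d}{d}$ zeros of $F$ on $X$ imposes independent conditions on polynomials of degree at most $m$.} Suppose that $F$ fails this, and let $x_1,\dots,x_l$ be a minimal dependent set of zeros. Then $2\le l\le\binom{m+d}{d}$. These points impose independent conditions in degree $m+1\le\kappa$. Indeed, given $i$, choose $j\ne i$. By minimality, some polynomial of degree at most $m$ is nonzero at $x_i$ and vanishes at all the points other than $x_i$ and $x_j$. Multiply it by an affine function which vanishes at $x_j$ and not at $x_i$. Thus the tuples vanishing at $x_1,\dots,x_l$ have codimension $ld$ in $\mathcal F$.

On the other hand, the polynomials of degree at most $m$ restrict on $X$ to a space of dimension at least $\binom{m+d}{d}$. So the $l$-tuples of points which are dependent in degree $m$ form a proper subvariety of $X^l$, of dimension less than $ld$. It follows that the failing $F$ lie in a set of dimension less than $\dim\mathcal F$.

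\emph{Step 3. The polynomial $G$.} Choose a generic real $F$ in the open set of Step 1, and let $S$ be the set of its nonreal zeros on $X$. Since $m+1\ge\kappa/3$,
\begin{equation*}
|S|\ \le\ D^2\kappa^{d-1}\ \le\ \frac{\kappa^d}{3^d\,d!}\ \le\ \binom{m+d}{d}.
\end{equation*}
By Step 2, some polynomial $Q$ of degree at most $m$ takes the values $\sqrt{-1}$ and $-\sqrt{-1}$ at the two points of each conjugate pair in $S$. Averaging $Q$ with its conjugate, we may take it real. For a real affine function $\ell$, put
\begin{equation*}
G=(1+Q^2)(1+\ell^2).
\end{equation*}
Then $\deg G<\kappa$, $G>0$ on $\R^n$, and $S=X\cap\{F=0,\,G=0\}$.

For large $x\in X$ we have $|F(x)|\ge c_1|x|^\kappa$ and $|G(x)|\le c_2|x|^{\kappa-1}$, which gives property 1. So for small $z$, every solution of (\ref{eqn:fiber}) is close to a zero of $F$, and each zero of $F$ has exactly one solution near it. Near a point of $S$, that solution is the point itself. Near a real zero it is real when $z$ is real, by uniqueness. We take $\eta$ to separate the real zeros and shrink $O$, which gives property 2.

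For $p\in P$, let $\xi=(dF|_{T_p\M})^{-1}F(p)$. On $T_p\M$ we have $G\,d(F/G)=dF\circ(I-\xi\otimes d\log G)$, which is invertible unless $d\log G(\xi)=1$. This cannot happen if $\xi=0$. If $\xi\neq0$, the contribution $2\ell(p)\,d\ell(\xi)/(1+\ell(p)^2)$ of the second factor is a nonconstant rational function of $\ell$. So property 3 holds for generic $\ell$.
\end{proof}

\textbf{Moving an arbitrary point.} The fiber of $F/G$ through a given point $p$ need not be real. We join it to a grid of real fibers, and then perturb the resulting system by a polynomial which vanishes at all its unwanted solutions.

\begin{lemma}\label{lemma:spray}
Let $P\subset\M$ be finite and nonempty. There is a spray $s:\M\times\R^d\to\M$, with at most $(n\kappa+1)^{d+1}D\kappa^d$ sheets, which dominates at every point of $P$.
\end{lemma}

\begin{proof}
\emph{Step 1. The system.} Take $F$ and $G$ from Lemma \ref{lemma:fiber}, and write $z_p=F(p)/G(p)$. Choose real polynomials $g=(g_1,\dots,g_{n-d})$ of degree at most $D$ which vanish on $X$ and have independent differentials at the points of $P$. The equations of generic linear projections of $X$ to $\C^{d+1}$ will do. The map
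\begin{equation*}
h_p(x)=\big(g(x),\ F(x)-z_pG(x)\big)
\end{equation*}
from $\C^n$ to $\C^n$ vanishes at $x=p$. Put $K_p(x)=\int_0^1dh_p(p+t(x-p))\,dt$ and $B_p(x)=\det K_p(x)$. Then $h_p(x)=K_p(x)(x-p)$, and therefore
\begin{equation}\label{eqn:freeze}
B_p(x)=0\quad\text{whenever}\quad h_p(x)=0\ \text{ and }\ x\ne p .
\end{equation}
The polynomial $B_p$ has degree at most $b=n\kappa$, and its coefficients are regular in $p$. For $p\in P$ we have $B_p(p)=\det dh_p(p)\ne0$, by property 3.

We introduce variables $u=(u_0,u')\in\C\times\C^d$ and the grid $\Gamma=\{0,1,\dots,b\}^{d+1}$, and we define
\begin{equation*}
L=c_0\,(1+z_p^Tz_p),\qquad\sigma(u)=1+L\sum_{i=0}^du_i,\qquad\zeta(u)=\frac{z_p+u'}{\sigma(u)} .
\end{equation*}
Then $\zeta(0)=z_p$, while $|\zeta(u)|\le(|z_p|+1)/L\le2/c_0$ for all $u\in\Gamma\setminus\{0\}$ and $p\in\M$. Fix the constant $c_0>0$ so large that these values lie in $O$. Let $\mu(t)=t\,\mu_1(t)$, where $\mu_1(t)=\prod_{j=1}^b(1-t/j)$. For $w\in\R^d$, put $w_0=-(w_1+\dots+w_d)$. Our homotopy is the following square system for $(x,u)\in X\times\C^{d+1}$:
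\begin{equation}\label{eqn:homotopy}
\begin{aligned}
\sigma(u)\,F(x)&=(z_p+u')\,G(x),\\
\mu(u_i)&=w_i\,\sigma(u)^b\,B_p(x)\qquad(i=0,\dots,d).
\end{aligned}
\end{equation}
At $w=0$ it says that $u\in\Gamma$ and $F(x)=\zeta(u)G(x)$. These solutions are of three types.
\begin{enumerate}
\item[(a)] Those with $x\in S$, and those with $u=0$ and $x\ne p$. By (\ref{eqn:freeze}) they have $B_p(x)=0$, so they solve (\ref{eqn:homotopy}) for every $w$.
\item[(b)] The real solutions $(\varphi_j(\zeta(u)),u)$ with $u\in\Gamma\setminus\{0\}$.
\item[(c)] The solution $(p,0)$.
\end{enumerate}

\emph{Step 2. The real branches.} For type (b), substitute $x=\varphi_j(\zeta(u))$ into the second line of (\ref{eqn:homotopy}). The roots of $\mu$ are simple. So by (F2), each solution of type (b) extends to a Nash branch of real solutions, with $x\in\M$, on a tube $|w|<\delta(p)$.

The solution $(p,0)$ may be degenerate, so we treat it differently. Consider the system in $(x,y)\in\R^n\times\R^{d+1}$, where $y=(y_0,y')$ and $u$ stands for $B_p(x)\,y$:
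\begin{equation}\label{eqn:main-branch}
\begin{aligned}
x-p&=\operatorname{adj}K_p(x)\begin{bmatrix}0\\ G(x)\,y'-L\big(\sum_iy_i\big)F(x)\end{bmatrix},\\
y_i\,\mu_1(u_i)&=w_i\,\sigma(u)^b\qquad(i=0,\dots,d).
\end{aligned}
\end{equation}
At $w=0$ it has the solution $(p,0)$, and there its Jacobian in $(x,y)$ is block triangular with identity blocks on the diagonal. This holds for every $p\in\M$. We obtain a Nash solution $x(p,w)$, $y(p,w)$ on a tube, with regular Taylor coefficients in $w$. Multiplying the first line of (\ref{eqn:main-branch}) by $K_p(x)$ and the second by $B_p(x)$ shows that $g(x)=0$ and that the equations (\ref{eqn:homotopy}) hold.

If $B_p(p)\ne0$, then $\{g=0\}$ agrees with $X$ near $p$, so $x(p,w)\in X$ for small $w$. By analyticity in $w$ and the density of such $p$, this holds on the whole tube. After shrinking the tube, $x(p,w)\in\M$. To first order in $w$ we have $y_i=w_i$, so $\sum_iy_i$ vanishes to first order and
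\begin{equation}\label{eqn:derivative}
\partial_wx(p,0)=G(p)\operatorname{adj}\big(dh_p(p)\big)\begin{bmatrix}0\\ I_d\end{bmatrix}.
\end{equation}
This has rank $d$ for $p\in P$.

\emph{Step 3. There are no other solutions.} The set of $z$ for which (\ref{eqn:fiber}) has a degenerate solution is constructible and misses $O$, so it is not Zariski dense. The map $F/G$ is dominant. Hence, for $p\in\M$ outside a proper subvariety, $B_p(p)\ne0$ and all solutions of (\ref{eqn:homotopy}) at $w=0$ are nondegenerate. Fix such a $p$.

No solution of (\ref{eqn:homotopy}) has $\sigma(u)=0$, for then the second line would give $u\in\Gamma$, where $\sigma\ge1$. So property 1 gives $|x|\le c(1+|\zeta(u)|)$, and consequently
\begin{equation*}
\max_i|\mu(u_i)|\le c_3\,|w|\,\big(|\sigma(u)|+|z_p+u'|\big)^b\le c_4\,|w|\,(1+|u|)^b
\end{equation*}
with constants depending on $p$. Since $\mu$ has degree $b+1$, the point $u$ stays bounded and approaches $\Gamma$ as $w\to0$. Then $x$ stays bounded too. Thus, for small $w$, there is exactly one complex solution near each solution at $w=0$, and there are no others. Those of type (a) are stationary and have $G(x)=0$ or $u=0$. We conclude that for small $w\ne0$, the branches of Step 2 are precisely the solutions of (\ref{eqn:homotopy}) with
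\begin{equation}\label{eqn:moving}
G(x)\ne0\qquad\text{and}\qquad u\ne0 .
\end{equation}

\emph{Step 4. Sums over the branches are regular.} Let $\Pi(x,u)$ be a real polynomial, and let $\tau(p,w)$ be its sum over the branches of types (b) and (c). This function is analytic on the tube. Now allow $p\in X\setminus\{G=0\}$ and $w\in\C^d$. The conditions (\ref{eqn:homotopy}) and (\ref{eqn:moving}) define a variety over this irreducible parameter space. The real parameters treated in Step 3 are Zariski dense, and their fibers are finite. So the variety is a finite unramified cover of a dense Zariski open set of parameters, and the sum of $\Pi$ over its fibers is a rational function.

Hence there are polynomials $\tau_1,\tau_2$, with $\tau_2\not\equiv0$ on $X\times\C^d$, such that $\tau_2\tau=\tau_1$ at the parameters of Step 3. Multiplying by $\overline{\tau_2}$ and taking real parts, we may assume that they are real. The identity extends to the whole tube, by analyticity in $w$ and continuity in $p$. By (F1), $\tau$ is a quotient of polynomials whose denominator has no zero on the tube.

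\emph{Step 5. Labels.} Give each branch the label
\begin{equation*}
\theta=-\sum_{i=0}^d(b+1)^iu_i+\frac{\epsilon\,\eta(x)}{1+|p|^2}.
\end{equation*}
At $w=0$ the first term is zero on the branch of type (c), and it takes distinct negative integer values at the other grid points. The $\varphi_j$ are bounded. So for a small constant $\epsilon>0$, the second term has absolute value less than $1/2$ on all branches at $w=0$. It separates the branches over each grid point, in a fixed order. The labels are therefore strictly ordered with type (c) first, and we shrink the tube so that this persists.

Finally, replace $w$ by $\delta(p)\,w/(1+|w|^2)$ in all branches. They become maps on $\M\times\R^d$, and their $x$-components are the sheets of a spray. By (\ref{eqn:derivative}), it dominates on $P$.
\end{proof}

\begin{corollary}\label{cor:dominating}
Every algebraic manifold has a spray which dominates at every point and has at most $\big((n\kappa+1)^{d+1}D\kappa^d\big)^{d+1}$ sheets.
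\end{corollary}

\begin{proof}
If $s$ and $s'$ are sprays, then so is $(p,w,w')\mapsto s'(s(p,w),w')$, by Lemma \ref{lemma:composition} and the chain rule. The numbers of sheets multiply, and the composition dominates wherever $s$ or $s'$ does.

Suppose that $X$ is irreducible, and start with the trivial spray $s(p,w)=p$. The set where a spray fails to dominate is Zariski closed in $\M$. Choose a point on each of its irreducible components, and compose with the spray that Lemma \ref{lemma:spray} provides for these points. The dimension of the set drops, so it is empty after at most $d+1$ steps.

In general, the components of $X$ which meet $\M$ are defined over $\R$, and they divide $\M$ into disjoint pieces with regular indicator functions. We treat each piece separately. To make the numbers of sheets equal, we add sheets $(p,w)\mapsto p$ with the regular labels $-j-\sum_i\theta_i^2$ for $j=1,2,\dots$.
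\end{proof}

\subsection{From sprays to retractions}\label{section:retractions}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $s$ be the spray of Corollary \ref{cor:dominating}, and put $J(p)=\partial_ws(p,0)$. This regular matrix has constant rank $d$. Its pseudoinverse $J^+$ is therefore regular, by the Cayley--Hamilton theorem for $JJ^T$.

We construct regular maps $w^{(j)}:T\M\to\R^a$, vanishing at $v=0$, such that
\begin{equation*}
s\big(p,w^{(j)}(p,v)\big)=E_p(v)+O(|v|^{j+1}).
\end{equation*}
Start with $w^{(0)}=0$. Given $w^{(j-1)}$ with $j\le r$, let $e_j(p,v)$ be the Taylor term of degree $j$ of $E_p(v)-s(p,w^{(j-1)}(p,v))$. It is regular. It lies in $T_p\M$, because both maps take values in $\M$ and their terms of lower degree agree. Hence
\begin{equation}\label{eqn:correction}
w^{(j)}=w^{(j-1)}+J^+e_j
\end{equation}
has the required property. Put $R_p(v)=s(p,w^{(r)}(p,v))$. By Lemma \ref{lemma:composition}, $R$ is totally real with the same number of sheets as $s$. Since $\dim T\M=2d$, Lemma \ref{lemma:symmetric} gives an eigenvector formula of size at most
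\begin{equation*}
n+1+2^{4d+5}\big((n\kappa+1)^{d+1}D\kappa^d\big)^{d+1}.
\end{equation*}
As $\kappa\le3^d\,d!\,D^2+1$, this implies (\ref{eqn:size}).
\end{proof}

\textbf{Long steps.} The retraction just constructed may move points only a short distance, however large $v$ is. Gromov's method of composed sprays \cite{Gromov} removes this defect.

\begin{theorem}\label{thm:approximation}
Let $E:\mathcal U\to\M$ be any local retraction on an algebraic manifold, and let $\mathcal K\subset\mathcal U$ be compact. There is a sequence of retractions, with eigenvector formulas of one fixed size, which converges to $E$ uniformly on $\mathcal K$ together with all derivatives. If $E$ is regular to order $r$, each of them can be chosen to equal $E_p(v)+O(|v|^{r+1})$ at every $p\in\M$.
\end{theorem}

\begin{proof}
Every $E$ is regular to order one, so it suffices to prove the second statement. Let $s$ and $J$ be as above. The map $(p,v)\mapsto(p,s(p,J^+v))$ is a diffeomorphism from a neighborhood of the zero section to a neighborhood $\mathcal D$ of the diagonal in $\M\times\M$. Its inverse gives a smooth map $\omega:\mathcal D\to\R^a$ with $s(p,\omega(p,q))=q$ and $\omega(p,p)=0$.

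We may assume that $\mathcal K$ has star-shaped fibers. For a large integer $l$, the maps
\begin{equation*}
W_i(p,v)=\omega\Big(E_p\big(\tfrac{i-1}{l}v\big),\ E_p\big(\tfrac{i}{l}v\big)\Big),\qquad i=1,\dots,l,
\end{equation*}
are defined near $\mathcal K$. Let $W=(W_1,\dots,W_l)$, and let $\tilde s$ be the $l$-fold composition of $s$. Then $\tilde s$ is a spray which dominates everywhere, $W(p,0)=0$, and $E_p(v)=\tilde s(p,W(p,v))$ near $\mathcal K$.

By the Weierstrass theorem, there are polynomial maps $W^\alpha$ which converge to $W$ near $\mathcal K$ with all derivatives. After subtracting $W^\alpha(p,0)$, we may assume that they vanish at $v=0$. Now run the recursion (\ref{eqn:correction}) for $\tilde s$, starting from $w^{(0)}=W^\alpha$. The corrections are polynomials in $v$. Their coefficients depend smoothly on $p$ and on finitely many derivatives of $w^{(0)}$ at $(p,0)$, and they vanish for $w^{(0)}=W$. So they tend to zero near $\mathcal K$ with all derivatives. The resulting retractions converge to $E$, and all have the same number of sheets as $\tilde s$. Lemma \ref{lemma:symmetric} completes the proof.
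\end{proof}

In particular, the Euclidean distance retraction is always a limit of eigenvector formulas that satisfy the constraints exactly, although by Example \ref{example:failure} it need not have one itself. The same argument gives a Weierstrass theorem for maps into $\M$. For regular approximating maps, the corresponding statement holds for the special targets of \cite{BK}, and fails, for instance, when $\M$ is a curve of positive genus.

\begin{corollary}\label{cor:weierstrass}
Let $Z$ be a compact real algebraic set and $\M$ any algebraic manifold. Every continuous map $f:Z\to\M$ which is homotopic to a regular map is a uniform limit of maps $Z\to\M$ with eigenvector formulas of one fixed size.
\end{corollary}

\begin{proof}
Let $f_t$ be a homotopy with $f_0$ regular and $f_1=f$. For large $l$, the continuous maps $W_i=\omega(f_{(i-1)/l},f_{i/l})$ are defined, and $f=\tilde s(f_0,W)$. Approximate $W$ by polynomial maps, and apply Lemmas \ref{lemma:composition} and \ref{lemma:symmetric}.
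\end{proof}

\section{Statistics: Retractions for the Fisher Metric}\label{section:statistics}

Suppose now that $X$ lies in the hyperplane $\sum x_i=1$. Let $\M_+$ be the set of smooth points of $X$ in the open probability simplex, with the Fisher metric $\sum dx_i^2/x_i$. Heaton and Himmelmann \cite[Thm. 3]{HH} show that maximizing the log-likelihood $\sum u_i\log q_i$ over $q\in\M_+$, for the data $u_i=p_i+v_i+v_i^2/(4p_i)$, defines a local retraction of second order. We obtain every order, with retractions that return a positive distribution in the model for steps of any length.

\begin{corollary}\label{cor:statistics}
For every $r\ge1$ there is a retraction $T\M_+\to\M_+$ which follows the Fisher geodesics of $\M_+$ to order $r$ and has an eigenvector formula whose size satisfies (\ref{eqn:size}). Moreover, the conclusions of Theorem \ref{thm:approximation} hold on $\M_+$, for every $r$, when $E$ is the Fisher exponential map or the maximum likelihood retraction.
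\end{corollary}

\begin{proof}
Let $X'$ consist of the singular points of $X$, the points with a zero coordinate, and the points where $\sum dx_i^2/x_i$ is degenerate on the tangent space. Put $\M=X(\R)\setminus X'$. Then $\M_+$ is a union of connected components of $\M$. Since tangent spaces are connected, every retraction on $\M$ maps $T\M_+$ into $\M_+$.

The Fisher form is a regular, possibly indefinite, metric on $\M$, so its exponential map is regular to every order. Near $v=0$, the maximum likelihood retraction is the solution $q$ near $p$ of
\begin{equation*}
\sum_{i=1}^n\Big(\frac{u_i}{q_i}-1\Big)\xi_i=0\qquad\text{for all }\xi\in T_q\M .
\end{equation*}
These equations make sense on all of $\M$. Their linearization at $v=0$, $q=p$ is $\sum(v_i-\dot q_i)\xi_i/p_i=0$. By nondegeneracy, they define a local retraction on every component of $\M$, and it is regular to every order by implicit differentiation. Now apply Theorems \ref{thm:main} and \ref{thm:approximation} to $\M$.
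\end{proof}

\section{The Size of the Matrix}\label{section:size}

For fixed $d$, the bound (\ref{eqn:size}) is polynomial in $n$ and $D$. We now show that a power of $D$ cannot be avoided. The \textit{gonality} of a smooth projective curve is the least degree of a nonconstant rational function on it. Lazarsfeld proved that a smooth complete intersection curve of type $2\le e_1\le\dots\le e_{n-1}$ in $\mathbb P^n$ has gonality at least $(e_1-1)e_2\cdots e_{n-1}$; see \cite[Ex. 4.12]{Lazarsfeld} or \cite[Thm. 1.1]{HU}.

\begin{theorem}\label{thm:lower}
Let $X\subset\C^n$ be the affine part of a smooth projective complete intersection of $n-1$ real hypersurfaces of degree $e\ge2$, so that $D=e^{n-1}$. Suppose that $X(\R)\ne\emptyset$, and let $\M=X(\R)\times\R^{d-1}$. Then every eigenvector formula for a retraction on $\M$ has size
\begin{equation*}
N\ \ge\ (e-1)\,e^{n-2}\ \ge\ D/2 .
\end{equation*}
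\end{theorem}

\begin{proof}
Fix $p\in\M$ and a vector $v\ne0$ tangent to the first factor. As in Example \ref{example:failure}, the coordinates of $R_p(tv)$ lie in the field $\C(t,\lambda)$, which has degree at most $N$ over $\C(t)$. So the function $t$ has at most $N$ poles on the smooth projective curve with this function field. The projection of $R_p(tv)$ to $X$ is not constant, and it makes $\C(t,\lambda)$ a finite extension of $\C(X)$. The characteristic polynomial of $t$ in this extension has a nonconstant coefficient. That coefficient is an elementary symmetric function of the values of $t$ on a fiber, so it has at most $N$ poles, counted with multiplicity. Hence the gonality is at most $N$, and Lazarsfeld's bound applies.
\end{proof}

On these manifolds, with $d$ fixed, the least size of an eigenvector formula therefore lies between $D/2$ and $D^{O(1)}$, whatever order of accuracy is required. For such curves cut out by $n-1$ quadrics, it is $2^{\Theta(n)}$.

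\begin{remark}
We have bounded the size of $A$, but not the degrees or the coefficients of its entries. The lower bound concerns a single eigenvalue problem, and does not exclude a long chain of small ones. Our formulas also use $p$ and $v$ separately. We do not know whether one can always make them depend on $p+v$ alone, as in Example \ref{example:sphere}.
\end{remark}

\end{document}
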